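\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\D}{\mathcal D}
\newcommand{\J}{\mathcal J}
\newcommand{\M}{\mathcal M}
\newcommand{\Loss}{\mathcal L}
\newcommand{\one}{\mathbf 1}

\title{A Short Proof of the Suboptimality of Value-Decomposition\\ in Cooperative MARL}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Value-decomposition allows a team of agents to learn one joint Q-function and to act on local Q-functions. Ye et al.\ (2022) showed that this has a price: even when every joint Q-function is representable, there is a task on which gradient descent can end at a suboptimal policy. Their proof computes the projections of a recursively defined payoff tensor onto a family of cones. In this paper, we prove the same theorem, with no added assumption, by expanding one square. The idea is to choose the local minimum first and read the task off from it. Repeating the step raises the number of suboptimal local minima from $m-1$ to $m^{n-1}-1$ for $n$ agents with $m$ actions each. We also give short proofs of the two companion theorems, on the suboptimality of multi-agent policy gradient and on the optimality of the Transformation And Distillation framework.
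\end{abstract}

\section{Introduction}

In cooperative multi-agent reinforcement learning (MARL), agents are often trained together and deployed separately. Two families of algorithms build this requirement into their parameterization. Multi-agent policy gradient (MA-PG) learns a product of individual policies. Value-decomposition (VD) learns a joint Q-function together with local Q-functions, linked by the \emph{Individual-Global-Max} (IGM) condition \cite{qtran}.

Ye et al.\ \cite{ye} proved that gradient descent can fail for both families, and that their Transformation And Distillation (TAD) framework avoids the failure. The hardest of these results is their Theorem~4.2, which we call the \emph{main theorem}. It says that every VD with a complete function class can be trapped at a suboptimal policy, whatever its architecture.

The proof in \cite[Appendix B.3]{ye} goes from payoffs to local minima. It shows that a constrained least-squares problem has a unique solution, and that the solution is diagonal when the payoff is. It then designs payoff values by a recurrence, solves the problem for these values by a piecewise monotonicity analysis, and arranges the values by an adaptive algorithm.

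We go from the local minimum to the payoff. We ask the algorithm to represent a tie between two joint actions, observe which one the agents select, and then make the other one better. Local minimality follows from a single identity, equation~\eqref{eq:key}. The proof uses no lemma, no recurrence and no projection, and it is given in full in Section~\ref{sec:vd}.

The rest of the paper is not needed for that proof. We recover the refinements in the appendix of \cite{ye}, with an exponentially larger count of local minima (Theorem~\ref{thm:finer}). For smooth parameterizations, we show that one game traps every complete VD from a set of positive volume (Theorem~\ref{thm:open}). We also reprove the MA-PG and TAD theorems (Theorems~\ref{thm:pg} and~\ref{thm:tad}). These proofs are in the appendices.

\section{Related Work}

\paragraph{Local optima of MA-PG.}
Peshkin et al.\ \cite{peshkin} showed that strict Nash equilibria are local optima for gradient ascent on factored controllers. Gradient play near equilibria of stochastic games is studied in \cite{zrl,giannou}, and Zhang et al.\ \cite{zmsw} work out a $2\times2$ coordination example with directly parameterized policies. The theorem of \cite{ye} allows a general smooth parameterization. Like the original proof and the classical capture theorem \cite{nlp}, our proof traps the iterates in part of a sublevel set. We replace the local estimates of \cite{ye} by connectedness.

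\paragraph{VD and its stable points.}
VDN \cite{vdn} and QMIX \cite{qmix} obtain IGM by restricting the joint Q-function, and QPLEX \cite{qplex} was designed to remove the restriction. Wan et al.\ \cite{wan} study suboptimal fixed points of the greedy action for linear and monotonic decompositions. Tao et al.\ \cite{tao} analyze stable points of weighted QMIX, QPLEX and ResQ. These results concern particular architectures. The only earlier proof we know for an arbitrary complete class is the one in \cite{ye}.

\paragraph{Origin of the ingredients.}
We keep three ideas from \cite{ye}: a diagonal Q-function forces unique local greedy actions, these actions persist under small changes of the parameter, and the task may be chosen after seeing how the algorithm breaks ties. Our tie is, up to relabeling, the XOR game that Fu et al.\ \cite{fu} use to study representability. The simplification is to obtain the payoff by adding a normal vector to the tie, which applies the textbook optimality condition for convex projection in reverse. For TAD, unfolding a joint action one agent at a time appears earlier in \cite{rollout}, and our proof uses the performance difference identity \cite{kl}.

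\section{Preliminaries}

\subsection{RL Models}

There are $n\ge2$ agents, each with action set $\A=\{1,\dots,m\}$, where $m\ge2$. A multi-agent MDP (MMDP) $\M$ has a fully observed state $s\in\mathcal S$, a transition kernel $P(\cdot|s,\bm a)$, a bounded shared reward $r(s,\bm a)$, a discount factor $\gamma\in(0,1)$ and an initial state distribution. The expected discounted return of a policy is denoted by $\J$.

A \emph{matrix game} is a task with one state that ends after one step. It is specified by a payoff $r:\A^n\to\R$. As in \cite{ye}, all counterexamples are matrix games, so we drop the state until Section~\ref{sec:tad}. We write $\one_{\bm a}$ and $\one_C$ for the indicator functions of a joint action $\bm a$ and of a set $C$.

\subsection{Multi-agent Policy Gradient and Value-Decomposition}

Both families have a parameter $\Theta\in\R^d$ and run gradient descent, $\Theta\gets\Theta-\alpha\nabla\Loss(\Theta)$, with a learning rate $\alpha>0$. The assumptions below are those of \cite{ye}.

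\paragraph{Multi-agent policy gradient.}
The joint policy and the loss are
\[
\bm\pi(\bm a;\Theta)=\prod_{i=1}^n\pi_i(a_i;\Theta),\qquad
\Loss(\Theta)=-\J(\Theta)=-\sum_{\bm a}\bm\pi(\bm a;\Theta)\,r(\bm a).
\]
Each $\pi_i$ has bounded first and second derivatives in $\Theta$, and every product distribution is representable.

\paragraph{Value-decomposition.}
A VD consists of a joint Q-function $Q_\Theta:\A^n\to\R$ and local Q-functions $Q_i(\cdot;\Theta):\A\to\R$. The local Q-functions are continuous in $\Theta$. The joint one is differentiable, so that gradient descent is defined. The agents play a joint action in the nonempty product set
\[
G(\Theta)=\prod_{i=1}^n\argmax_{a\in\A}Q_i(a;\Theta),
\]
and IGM requires that
\begin{equation}\label{eq:igm}
G(\Theta)\subseteq\argmax_{\bm a\in\A^n}Q_\Theta(\bm a)\qquad\text{for all }\Theta.
\end{equation}
The function class is \emph{complete} if every $f:\A^n\to\R$ equals $Q_\Theta$ for some $\Theta$. In a matrix game the Bellman target is $r$, so the TD loss is
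\[
\Loss(\Theta)=\tfrac12\|Q_\Theta-r\|_\D^2,\qquad
\|g\|_\D^2=\sum_{\bm a}\D(\bm a)\,g(\bm a)^2 .
\]
Here $\D$ is an arbitrary fixed sampling distribution with full support on $\A^n$.

\section{Suboptimality of MA-PG and VD under Gradient Descent}\label{sec:sub}

Both failures come from the same feature of decentralized play: the team cannot pass from one coordinated joint action to another without miscoordinating on the way. Theorems~\ref{thm:pg} and~\ref{thm:vd} are numbered as in \cite{ye}, and their proofs are independent.

\subsection{Suboptimality of Multi-agent Policy Gradient}

\begin{theorem}\label{thm:pg}
Consider the matrix game that pays $2$ at $\bm u=(1,\dots,1)$, pays $3$ at $(2,\dots,2)$, and pays $0$ elsewhere. The set $\Omega=\{\Theta:\bm\pi(\bm u;\Theta)>3/4\}$ is open and nonempty. For every sufficiently small $\alpha$, MA-PG started anywhere in $\Omega$ keeps $\bm u$ as its most likely joint action, and its return converges to a value of at most $2$. In particular, every limit point of its policies is suboptimal.
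\end{theorem}

The intuition is that the return starts above $3/2$ and never decreases. An agent that abandons action $1$ must at some point play it with probability exactly $1/2$, and then the return is at most $3/2$. The proof is in Appendix~\ref{app:pg}.

\subsection{Suboptimality of Value-Decomposition}\label{sec:vd}

\begin{theorem}[Main theorem]\label{thm:vd}
Every VD with a complete function class admits a matrix game and a nonempty set $\Omega$ of local minima of $\Loss$ such that gradient descent started in $\Omega$, at any learning rate, converges to a suboptimal policy.
\end{theorem}

Table~\ref{tab:game} shows the construction in the smallest case. To fit the payoff better, the joint Q-function would have to rank the unselected action above the selected one, which IGM forbids.

\begin{table}[htb]
\centering
\caption{The tie $f$ and the payoff $r$ for $n=m=2$, uniform $\D$ and $\epsilon=1/8$.}
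\label{tab:game}
\medskip
\begin{tabular}{c@{\qquad}c@{\qquad}c}
\begin{tabular}{|c|c|}\hline 1&0\\\hline 0&1\\\hline\end{tabular}&
\begin{tabular}{|c|c|}\hline 0.5&0\\\hline 0&1.5\\\hline\end{tabular}&
\begin{tabular}{|c|c|}\hline 1.5&0\\\hline 0&0.5\\\hline\end{tabular}\\[3ex]
$f$&$r$ if the agents select $(1,1)$&$r$ if they select $(2,2)$
\end{tabular}
\end{table}

\begin{proof}
Let $f$ equal $1$ at $(1,\dots,1)$ and $(2,\dots,2)$, and $0$ elsewhere. By completeness, $f=Q_{\Theta^*}$ for some $\Theta^*$. By \eqref{eq:igm}, $G(\Theta^*)$ contains no joint action other than these two. It cannot contain both, since as a product set it would then contain $(1,2,\dots,2)$. So $G(\Theta^*)=\{\bm u\}$ for one of the two. Call the other $\bm v$, fix any $\epsilon>0$, and define the payoff
\begin{equation}\label{eq:payoff}
r=f-\frac{\epsilon}{\D(\bm u)}\one_{\bm u}+\frac{\epsilon}{\D(\bm v)}\one_{\bm v}.
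\end{equation}
Write $Q_\Theta-r=(Q_\Theta-f)+(f-r)$ and expand the square. Since $f(\bm u)=f(\bm v)$,
\begin{equation}\label{eq:key}
\Loss(\Theta)-\Loss(\Theta^*)
=\tfrac12\|Q_\Theta-f\|_\D^2+\epsilon\bigl(Q_\Theta(\bm u)-Q_\Theta(\bm v)\bigr).
\end{equation}
Each local Q-function has a unique maximizer at $\Theta^*$, so by continuity $G(\Theta)=\{\bm u\}$ for all $\Theta$ near $\Theta^*$. For these $\Theta$, condition \eqref{eq:igm} gives $Q_\Theta(\bm u)\ge Q_\Theta(\bm v)$, so \eqref{eq:key} is nonnegative. Thus $\Theta^*$ is a local minimum and $\nabla\Loss(\Theta^*)=0$. Gradient descent started in $\Omega=\{\Theta^*\}$ stays there and plays $\bm u$, although $r(\bm u)<r(\bm v)$.
\end{proof}

Differentiability was used only to pass from a local minimum to a zero gradient. If the VD is defined on a larger finite state space, use $f$ at every state, choose $\bm u$ and $\bm v$ state by state, end each episode after one step, and sum \eqref{eq:key} over the states.

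\subsection{A Finer Characterization}

Appendix B.3 of \cite{ye} contains more than the main theorem states. Its game has $m-1$ suboptimal local minima. It also shows that the game can be fixed before the algorithm under either of two extra hypotheses. One of them is \emph{IGM-completeness}: for every $f$ and every maximizer $\bm u$ of $f$, some $\Theta$ has $Q_\Theta=f$ and $G(\Theta)=\{\bm u\}$. Our argument gives these refinements too.

\begin{theorem}\label{thm:finer}
\textup{(a)} For every complete VD, there is a matrix game in which $\Loss$ has at least $m^{n-1}-1$ local minima with distinct suboptimal greedy actions.

\textup{(b)} Let $\bm u=(1,\dots,1)$, $\bm v=(2,\dots,2)$ and $r=\one_{\bm u}+2\cdot\one_{\bm v}$. Suppose that a VD is IGM-complete, or that it is complete and $\Theta\mapsto Q_\Theta$ has bounded preimages of bounded sets. Then $\Loss$ has a local minimum $\Theta^*$ with $G(\Theta^*)=\{\bm u\}$.
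\end{theorem}

Under the kind of smoothness assumed for MA-PG, a fixed game works without either hypothesis, and the bad initializations have positive volume.

\begin{theorem}\label{thm:open}
Given $n$, $m$ and $\D$, there is one matrix game with $m^{n-1}-1$ suboptimal joint actions $\bm c$ that have the following property. Take any complete VD for which $\Theta\mapsto Q_\Theta$ has a bounded Lipschitz derivative. Then there is a nonempty open set $\Omega_{\bm c}$ from which gradient descent, with any sufficiently small $\alpha$, plays $\bm c$ at every iteration.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:vd}.

\section{Optimality of Transformation And Distillation}\label{sec:tad}

The TAD framework of \cite{ye} imposes decentralization only after learning has finished.

\paragraph{The transformation stage.}
The single-agent MDP $\Gamma(\M)$ has states $(s,a_1,\dots,a_k)$ with $0\le k<n$, discount factor $\gamma^{1/n}$, and the initial distribution of $\M$. If $k<n-1$, the chosen action is appended to the state and earns nothing. If $k=n-1$, it completes a joint action $\bm a$, earns $r(s,\bm a)$, and leads to $s'\sim P(\cdot|s,\bm a)$. A single-agent algorithm returns a stationary policy $\pi$ on $\Gamma(\M)$. This defines the coordination policy $\pi^c(\bm a|s)=\prod_i\pi(a_i|s,a_{<i})$ on $\M$.

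\paragraph{The distillation stage.}
The deterministic decentralized policy $\bm\eta=(\eta_1,\dots,\eta_n)$ is defined successively by
\[
\eta_i(s)\in\argmax_{a\in\A}\pi\bigl(a\,|\,s,\eta_1(s),\dots,\eta_{i-1}(s)\bigr).
\]

\begin{theorem}[{Theorems 5.1 and 5.2 of \cite{ye}}]\label{thm:tad}
Every $\pi$ satisfies $\J_{\Gamma(\M)}(\pi)=\gamma^{(n-1)/n}\J_\M(\pi^c)$. If $\pi$ is optimal for $\Gamma(\M)$, then $\bm\eta$ is optimal for $\M$. Hence TAD turns an algorithm that solves MDPs optimally into one that solves MMDPs optimally.
\end{theorem}

The reason is that an optimal policy gives positive probability only to optimal actions at the states it visits, and $\bm\eta$ uses only actions of positive probability. The proof is in Appendix~\ref{app:tad}.

\section{Conclusion}

The suboptimality of complete value-decomposition is already visible in two entries of a payoff table. Completeness makes the algorithm represent a tie, decentralized greedy selection makes it break the tie strictly, and IGM prevents any nearby parameter from reversing the order. Rewarding the rejected action then produces a suboptimal local minimum. The scope of the results is discussed in Appendix~\ref{app:lim}.

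\begin{thebibliography}{99}
\small
\bibitem{nlp} D.~P. Bertsekas. \emph{Nonlinear Programming}, 2nd edition. Athena Scientific, 1999.
\bibitem{rollout} D.~P. Bertsekas. Multiagent rollout algorithms and reinforcement learning. arXiv:1910.00120, 2019.
\bibitem{fu} W.~Fu, C.~Yu, Z.~Xu, J.~Yang, and Y.~Wu. Revisiting some common practices in cooperative multi-agent reinforcement learning. ICML, 2022. arXiv:2206.07505.
\bibitem{giannou} A.~Giannou, K.~Lotidis, P.~Mertikopoulos, and E.-V. Vlatakis-Gkaragkounis. On the convergence of policy gradient methods to Nash equilibria in general stochastic games. arXiv:2210.08857, 2022.
\bibitem{kl} S.~Kakade and J.~Langford. Approximately optimal approximate reinforcement learning. ICML, 2002.
\bibitem{peshkin} L.~Peshkin, K.-E. Kim, N.~Meuleau, and L.~P. Kaelbling. Learning to cooperate via policy search. UAI, 2000. arXiv:cs/0105032.
\bibitem{qmix} T.~Rashid et al. QMIX: Monotonic value function factorisation for deep multi-agent reinforcement learning. ICML, 2018.
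\bibitem{qtran} K.~Son et al. QTRAN: Learning to factorize with transformation for cooperative multi-agent reinforcement learning. ICML, 2019.
\bibitem{vdn} P.~Sunehag et al. Value-decomposition networks for cooperative multi-agent learning based on team reward. AAMAS, 2018.
\bibitem{tao} L.~Tao, Y.~Wang, H.~Jing, J.~Fu, M.~Kang, S.~Chen, and N.~Zheng. Breakthrough the suboptimal stable point in value-factorization-based multi-agent reinforcement learning. arXiv:2604.05297, 2026.
\bibitem{wan} L.~Wan, Z.~Liu, X.~Chen, X.~Lan, and N.~Zheng. Greedy-based value representation for optimal coordination in multi-agent reinforcement learning. ICML, 2022. arXiv:2211.12075.
\bibitem{qplex} J.~Wang, Z.~Ren, T.~Liu, Y.~Yu, and C.~Zhang. QPLEX: Duplex dueling multi-agent Q-learning. ICLR, 2021.
\bibitem{ye} J.~Ye, C.~Li, Y.~Dou, J.~Wang, G.~Yang, and C.~Zhang. Towards global optimality in cooperative MARL with the Transformation And Distillation framework. arXiv:2207.11143, 2022.
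\bibitem{zrl} R.~Zhang, Z.~Ren, and N.~Li. Gradient play in stochastic games: stationary points, convergence, and sample complexity. arXiv:2106.00198, 2021.
\bibitem{zmsw} Y.~Zhang, Y.~Murthy, L.~Shi, and A.~Wierman. Finite-sample convergence in networked average reward MARL: Decentralization pitfalls and entropy remedies. arXiv:2611.04072, 2026.
\end{thebibliography}

\appendix

\section{Omitted Proofs in Section~\ref{sec:sub}}

\subsection{A Lemma for Gradient Descent}

The following form of the standard descent lemma is used only for Theorems~\ref{thm:pg} and~\ref{thm:open}.

\begin{lemma}\label{lem:gd}
Let $\Loss:\R^d\to\R$ be continuously differentiable, and let $W=\{\Theta:\Loss(\Theta)<b\}$ for some $b\in\R$. Suppose that $\|\nabla\Loss(\Theta')-\nabla\Loss(\Theta)\|\le\beta\|\Theta'-\Theta\|$ for all $\Theta\in W$ and $\Theta'\in\R^d$, where $\beta>0$. If $\alpha\le1/\beta$, then gradient descent started in $W$ never increases $\Loss$ and stays in one connected component of $W$.
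\end{lemma}

\begin{proof}
Let $\Theta\in W$ and $g=\nabla\Loss(\Theta)$. For $0\le t\le\alpha$,
\[
\frac{d}{dt}\Loss(\Theta-tg)=-\langle\nabla\Loss(\Theta-tg),g\rangle\le-(1-\beta t)\|g\|^2\le0 .
\]
So $\Loss$ is nonincreasing along the segment from $\Theta$ to the next iterate, and this segment lies in $W$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pg}}\label{app:pg}

\begin{proof}
The set $\Omega$ is open by continuity, and nonempty because the deterministic policy $\bm u$ is representable. The return is a polynomial in bounded functions with bounded first and second derivatives, so its gradient is $\beta$-Lipschitz for some $\beta>0$. Let $\alpha\le1/\beta$, and apply Lemma~\ref{lem:gd} to $W=\{\Theta:\J(\Theta)>3/2\}\supseteq\Omega$.

For any two distinct agents $i$ and $j$, we have $\pi_j(1)+\pi_j(2)\le1$, and hence
\begin{equation}\label{eq:pg}
\J\le2\pi_i(1)\pi_j(1)+3\pi_i(2)\pi_j(2)\le\max\bigl\{2\pi_i(1),\,3(1-\pi_i(1))\bigr\}.
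\end{equation}
Thus $\pi_i(1)\ne1/2$ throughout $W$. Initially $\pi_i(1)>3/4$, so by connectedness $\pi_i(1)>1/2$ for every agent at every iteration. Therefore $\bm u$ remains the most likely joint action, and \eqref{eq:pg} gives $\J\le2$. The returns are nondecreasing, so they converge to a value of at most $2$, whereas the optimal return is $3$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:finer} and~\ref{thm:open}}\label{app:vd}

We replace the two tied actions by the parity-check code
\[
C=\{\bm a\in\A^n:a_1+\dots+a_n\equiv0\pmod m\},\qquad N=|C|=m^{n-1}.
\]
No two elements of $C$ differ in exactly one coordinate, so a nonempty product set contained in $C$ is a single point. By continuity of the local Q-functions,
\begin{equation}\label{eq:single}
G(\Theta)\subseteq C\quad\Longrightarrow\quad\text{$G(\Theta)$ is a single point and $G$ is constant near $\Theta$.}
\end{equation}

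\begin{proof}[Proof of Theorem~\ref{thm:finer}(a)]
We repeat the step \eqref{eq:payoff}, removing one selected action at a time as in \cite{ye}. Start from $C_1=C$, $f_1=\one_C$ and the levels $\ell_0=0$, $\ell_1=1$.

Let $k<N$. Suppose that $f_k$ attains its maximum $\ell_k>\ell_{k-1}$ exactly on a set $C_k\subseteq C$ of size $N-k+1$. Choose $\Theta_k$ with $Q_{\Theta_k}=f_k$. By \eqref{eq:igm} and \eqref{eq:single}, there is $\bm u_k\in C_k$ such that $G=\{\bm u_k\}$ near $\Theta_k$. Put $C_{k+1}=C_k\setminus\{\bm u_k\}$. Obtain $f_{k+1}$ from $f_k$ by lowering the entry at $\bm u_k$ to $\ell_{k-1}$ and raising all entries in $C_{k+1}$ to the common level $\ell_{k+1}>\ell_k$ that preserves the $\D$-mean. Finally, let $r=f_N$.

Fix $k<N$ and put $w(\bm a)=\D(\bm a)(r(\bm a)-f_k(\bm a))$. Then $w$ sums to zero and vanishes outside $C_k$, the set on which $f_k=\ell_k$. Also $w\ge0$ on $C_{k+1}$, because $r(\bm u_j)=\ell_{j-1}\ge\ell_k$ for $k<j<N$ and $r=\ell_N$ on $C_N$. Expanding the square gives
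\[
\Loss(\Theta)-\Loss(\Theta_k)=\tfrac12\|Q_\Theta-f_k\|_\D^2+\sum_{\bm a\in C_{k+1}}w(\bm a)\bigl(Q_\Theta(\bm u_k)-Q_\Theta(\bm a)\bigr),
\]
which is nonnegative near $\Theta_k$ by \eqref{eq:igm}. So $\Theta_1,\dots,\Theta_{N-1}$ are local minima. Their greedy actions are distinct, and they are suboptimal since $r(\bm u_k)=\ell_{k-1}<\ell_N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finer}(b)]
The given payoff has the form \eqref{eq:payoff} with
\[
f=\frac{\D(\bm u)+2\D(\bm v)}{\D(\bm u)+\D(\bm v)}\,(\one_{\bm u}+\one_{\bm v}),\qquad
\epsilon=\frac{\D(\bm u)\D(\bm v)}{\D(\bm u)+\D(\bm v)} .
\]
By the proof of Theorem~\ref{thm:vd}, it suffices to find $\Theta^*$ with $Q_{\Theta^*}=f$ and $G(\Theta^*)=\{\bm u\}$. IGM-completeness provides one by definition.

In the other case, choose $\Theta_j$ with $Q_{\Theta_j}=f+\one_{\bm u}/j$ for $j\ge1$, so that $G(\Theta_j)=\{\bm u\}$. This sequence is bounded and has a limit point $\Theta^*$. By continuity, $Q_{\Theta^*}=f$ and $\bm u\in G(\Theta^*)$. Since $G(\Theta^*)$ is a product subset of $\{\bm u,\bm v\}$, it equals $\{\bm u\}$.
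\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:open}]
Let $\delta=\min_{\bm a}\D(\bm a)$ and $h=\sqrt\delta/2$. Let $r$ vanish outside $C$ and take distinct values in $[1,1+h)$ on $C$. All but one of the $N$ elements of $C$ are then suboptimal. Put $W=\{\Theta:\Loss(\Theta)<\delta/8\}$.

Suppose that $G(\Theta)$ contains some $\bm a\notin C$. For any $\bm c\in C$, we have $Q_\Theta(\bm a)\ge Q_\Theta(\bm c)$ and $r(\bm c)\ge r(\bm a)+1$. So $|Q_\Theta-r|\ge1/2$ at $\bm a$ or at $\bm c$, which gives $\Loss(\Theta)\ge\delta/8$. Hence $G(\Theta)\subseteq C$ for all $\Theta\in W$. By \eqref{eq:single}, the sets
\[
\Omega_{\bm c}=\{\Theta\in W:G(\Theta)=\{\bm c\}\},\qquad\bm c\in C,
\]
are open and partition $W$. Each is nonempty: if $Q_\Theta=r+h\one_{\bm c}$, then $\bm c$ is the unique maximizer of $Q_\Theta$ and $\Loss(\Theta)=h^2\D(\bm c)/2<\delta/8$.

Let $K>0$ bound both the operator norm and the Lipschitz constant of the derivative $B_\Theta$ of $\Theta\mapsto Q_\Theta$, with the norm $\|\cdot\|_\D$ on the target. Then
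\[
\nabla\Loss(\Theta')-\nabla\Loss(\Theta)=B_{\Theta'}^*(Q_{\Theta'}-Q_\Theta)+(B_{\Theta'}-B_\Theta)^*(Q_\Theta-r).
\]
Since $\|Q_\Theta-r\|_\D<1$ on $W$, Lemma~\ref{lem:gd} applies with $\beta=K^2+K$. For $\alpha\le1/\beta$, a run started in $\Omega_{\bm c}$ stays in one component of $W$, and therefore in $\Omega_{\bm c}$.
\end{proof}

\section{Omitted Proof in Section~\ref{sec:tad}}\label{app:tad}

If $\mathcal S$ is uncountable, all kernels, rewards and policies are understood to be measurable.

\begin{proof}[Proof of Theorem~\ref{thm:tad}]
The reward that $\pi^c$ collects at time $t$ in $\M$ is collected by $\pi$ at time $nt+n-1$ in $\Gamma(\M)$, and all other rewards there are zero. This proves the identity. By the chain rule for probabilities, every stationary joint policy has the form $\pi^c$. So if $\pi$ is optimal, then $\pi^c$ is optimal among stationary joint policies.

Let $V^*$ be the optimal value function of $\M$, and put
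\[
\Delta(s,\bm a)=V^*(s)-r(s,\bm a)-\gamma\,\E_{s'\sim P(\cdot|s,\bm a)}V^*(s').
\]
Bellman's equation says that $\min_{\bm a}\Delta(s,\bm a)=0$ for every $s$. For any joint policy $\sigma$, telescoping gives
\[
\E\,V^*(s_0)-\J_\M(\sigma)=\sum_{t\ge0}\gamma^t\,\E_\sigma\Delta(s_t,\bm a_t).
\]
The right side vanishes for a stationary policy that minimizes $\Delta$, so each of its terms vanishes for $\pi^c$. By construction, $\pi^c(\bm\eta(s)|s)\ge m^{-n}$ for every $s$. Therefore
\[
0\le\E_{\bm\eta}\Delta(s_t,\bm a_t)\le m^{n(t+1)}\,\E_{\pi^c}\Delta(s_t,\bm a_t)=0
\]
for all $t$, and $\bm\eta$ is optimal.
\end{proof}

\section{Limitations and Discussions}\label{app:lim}

\paragraph{The meaning of convergence.}
In Theorems~\ref{thm:vd} and~\ref{thm:finer} the parameter and the policy are constant, and in Theorem~\ref{thm:open} the policy is constant. For MA-PG we prove that the policies are trapped and that their returns converge to a suboptimal value, which is also what the proof in \cite{ye} establishes. We do not claim that the stochastic policies have a single limit point.

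\paragraph{The size of the bad set.}
The set $\Omega$ constructed for the main theorem is finite, both here and in \cite{ye}. Theorem~\ref{thm:open} gives positive volume, but it assumes more smoothness and its payoff gaps are small. Neither result bounds the probability of failure under a given random initialization.

\paragraph{The form of IGM and of the update.}
We use IGM as the inclusion \eqref{eq:igm}, following \cite{ye}. With equality in its place, no class is complete, since the maximizers of our tie do not form a product set (compare \cite{fu}). The suboptimality results concern exact gradient descent on the stated losses. Sampling noise and stop-gradient modifications are outside their scope.

\end{document}
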